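\documentclass[10pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathrm{Pr}}
\newcommand{\fam}{\mathcal{A}(\lambda,\phi)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Minimax tail bounds for trace estimation of indefinite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\footnotesize
{\bf Abstract}: Hallman showed that the worst-case tail of the Gaussian trace estimator is a Gamma tail. We determine how much any other algorithm can improve on it. Consider real symmetric matrices of unrestricted dimension with 2-norm at most $\lambda$ and Frobenius norm at most $\phi$. With $m$ adaptive matrix-vector products, the best worst-case probability of an error of size $\varepsilon$ has exponent $m\varepsilon^2/(\phi^2+\varepsilon\min\{\lambda,\phi/\sqrt m\})$, up to absolute constants. In particular, no algorithm has sub-Gaussian tails on this family. If $\phi^2/\lambda^2\geq 2m+1$, the exponential rate of the Gamma tail as $\varepsilon\to\infty$ can be improved by a factor of $2-1/m$, and by no factor larger than $2$.
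\end{quote}

\section{Introduction}
Suppose that a symmetric matrix $\mat A\in\R^{n\times n}$ is available only through products with vectors. The {\em Gaussian trace estimator} draws a standard Gaussian matrix $\mat Z\in\R^{n\times m}$ and returns
\[
 \tr_m^G(\mat A):=\tfrac1m\tr(\mat Z^T\mat A\mat Z).
\]
Its error is governed by two norms of $\mat A$. For $0<\lambda\leq\phi$, put $\rho:=\phi^2/\lambda^2$ and
\[
 \fam:=\{\mat A \text{ real symmetric, of any dimension}\,:\,\|\mat A\|_2\leq\lambda,\ \|\mat A\|_F\leq\phi\}.
\]
Cortinovis and Kressner proved a Bernstein-type bound, and Hallman identified the extremal distribution.

\begin{theorem}[\cite{ck}, Thm.~1]\label{thm:ck}
If $\mat A\in\fam$ and $\varepsilon>0$, then
\[
 \prob\left(|\tr_m^G(\mat A)-\tr(\mat A)|\geq\varepsilon\right)\leq 2\exp\left(-\frac{m\varepsilon^2}{4\phi^2+4\varepsilon\lambda}\right).
\]
\end{theorem}

\begin{theorem}[\cite{hallman}, Thm.~7]\label{thm:hallman}
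If $\|\mat A\|_2=\lambda$, $\|\mat A\|_F=\phi$ and $\varepsilon$ is sufficiently large, then the same probability is at most $2\,\prob(X-\mathbb E[X]\geq\varepsilon)$, where $X$ is a Gamma variable with shape $m\rho/2$ and rate $m/(2\lambda)$.
\end{theorem}

For integer $\rho$, the variable $X$ is distributed as $\tr_m^G(\lambda\mat I_\rho)$, so little is left to gain in the analysis of this estimator. Its tail looks normal until $\varepsilon\approx\phi^2/\lambda$, and then decays only exponentially, at rate $m/(2\lambda)$. This paper asks how much of that tail is due to the estimator and how much is forced by the problem.

\subsection{Minimax bounds}
An {\em $m$-query algorithm} is given $n$, computes $\mat A\mat x_1,\ldots,\mat A\mat x_m$ for real vectors of its choice, and returns a number $\hat t$. It may be randomized, adaptive, biased and nonlinear, and it may depend on $\lambda$, $\phi$ and $\varepsilon$. For $m\geq1$ we study
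\[
 \delta_m(\varepsilon):=\inf_{m\text{-query algorithms}}\ \sup_{\mat A\in\fam}\ \prob\left(|\hat t-\tr(\mat A)|\geq\varepsilon\right).
\]
As in \cite{hallman}, the dimension is unrestricted, and our lower bounds rely on this. The family in \cite{hallman} fixes $\|\mat A\|_F$, whereas ours only bounds it. Thus an algorithm is not told the exact value of either norm.

The first main result (Theorem \ref{thm:main}) says that for all values of the parameters, the exponent of $\delta_m(\varepsilon)$ is within absolute constant factors of
\begin{equation}\label{eqn:exponent}
 \mathcal E:=\frac{m\varepsilon^2}{\phi^2+\varepsilon\lambda_m},\qquad \lambda_m:=\min\left\{\lambda,\frac{\phi}{\sqrt m}\right\}.
\end{equation}
There are therefore two cases.
\begin{itemize}
 \item If $m\leq\rho$, no algorithm improves the exponent of Theorem \ref{thm:ck} by more than a constant factor, at any tolerance.
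 \item If $m>\rho$, the exponential rate can be improved by a factor of order $\sqrt{m/\rho}$ and no more. A trimmed mean of the eigenvalues of $\mat Z^T\mat A\mat Z$ attains this order.
\end{itemize}

\subsection{The constants}
The second main result (Theorem \ref{thm:far}) locates the constant in the far tail. If $\rho\geq2m+1$, then the best exponential rate as $\varepsilon\to\infty$ lies between
\[
 \frac{2m-1}{2\lambda}\quad\text{and}\quad\frac{2m}{2\lambda}.
\]
So Hallman's rate can be nearly doubled, but not more than doubled. The smaller value is attained by applying a Chebyshev polynomial in $\mat A$ to a single Gaussian vector.

The opposite limit, with $\varepsilon$ fixed and $m\to\infty$, is easier. There the best exponent is asymptotic to $m\varepsilon^2/(4\phi^2)$, whatever the value of $\lambda$ (Theorem \ref{thm:normal}).

\subsection{The hard matrices}
The exponential lower bounds use scalar multiples of
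\begin{equation}\label{eqn:hard}
 \mat A_\theta=\tfrac1n\left(\bs\Gamma\mat H\bs\Gamma^T+\theta\mat I\right),
\end{equation}
where $\mat H$ is a random symmetric contraction of order $2m+1$, the matrix $\bs\Gamma$ is standard Gaussian, and $n$ is large. The second term adds $\theta$ to the trace and almost nothing to either norm. On a rare event, the queries are unusually well aligned with the first term, which then hides the sign of $\theta$. Most of the work lies in bounding the probability of this event from below against every adaptive algorithm.

\subsection{Related work}
Wimmer, Wu and Zhang \cite{wwz} prove lower bounds for algorithms that see only quadratic forms. For matrix-vector products, Meyer, Musco, Musco and Woodruff \cite{hutchpp} and Jiang, Pham, Woodruff and Zhang \cite{jpwz} treat the relative error on positive semidefinite matrices. The closest result to ours is that of Woodruff, Zhang and Zhang \cite[Thm.~4.2]{wzz}: for $\varepsilon<1$, reaching error $\varepsilon\|\mat A\|_F$ with probability $1-\delta$ takes $\Omega(\varepsilon^{-2}\log(1/\delta))$ adaptive queries. This covers the normal part of the tail, and the lower bound in Theorem \ref{thm:normal} is a variant of their Wigner matrix argument with an exact constant. We know of no earlier lower bound that accounts for the 2-norm term in Theorem \ref{thm:ck} for general algorithms.

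Several ideas are borrowed. Conditioning a Gaussian matrix on adaptive queries is standard \cite{bolthausen,bhsw}, and Chewi et al.~\cite{chewi} give a general reduction of adaptive algorithms to block Krylov methods. Chebyshev polynomials and resisting oracles are classical tools for linear systems \cite{nemirovsky}. Trimming by an amount that depends on the confidence level comes from robust mean estimation \cite{lm}. The question of how far a sub-Gaussian bound can extend was posed for scalar means by Devroye, Lerasle, Lugosi and Oliveira \cite{dllo}.

\section{Two estimators}
Throughout, the constants hidden in $O(\cdot)$ are absolute. For symmetric $\mat B$, a standard Gaussian vector $\mat z$ and $x>0$, we have
\begin{equation}\label{eqn:subgamma}
 \prob\left(|\mat z^T\mat B\mat z-\tr(\mat B)|>2\|\mat B\|_F\sqrt x+2\|\mat B\|_2\,x\right)\leq2e^{-x}.
\end{equation}
This is the standard sub-gamma inequality \cite[Sec.~2.4]{blm}. It applies because $-\frac12\log(1-2u)-u\leq u^2/(1-2|u|)$ for $|u|<\frac12$.

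\subsection{Trimming the spectrum}
The Gaussian estimator is the mean of the eigenvalues $w_1\geq\ldots\geq w_m$ of $\mat Z^T\mat A\mat Z$. A few large eigenvalues of $\mat A$ perturb this matrix by a term of low rank, which suggests discarding the extreme $w_i$.

\begin{theorem}\label{thm:trim}
Let $L>0$ and $k=\min\{\lfloor L/m\rfloor,\lfloor m/4\rfloor\}$, and let $\hat t$ be the mean of $w_{k+1},\ldots,w_{m-k}$. For every symmetric $\mat A$, with probability at least $1-4e^{-L}$,
\[
 |\hat t-\tr(\mat A)|\leq240\,\|\mat A\|_F\left(\sqrt{\frac Lm}+\frac{L}{m^{3/2}}\right).
\]
\end{theorem}
The proof is in Appendix \ref{apx:trim}.

\subsection{A Chebyshev filter}
Let $p$ be the polynomial of degree $2m-1$ defined by
\[
 p(\lambda\sin t)=\frac{\lambda\sin((2m-1)t)}{2m-1}.
\]
The number $\mat z^Tp(\mat A)\mat z$ can be computed from $\mat z,\mat A\mat z,\ldots,\mat A^m\mat z$, and hence with $m$ queries.

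\begin{theorem}\label{thm:cheb}
Let $\mat A\in\fam$ and $L>0$. With probability at least $1-2e^{-L}$,
\[
 |\mat z^Tp(\mat A)\mat z-\tr(\mat A)|\leq\frac{m\phi^2}{\lambda}+2\phi\sqrt L+\frac{2\lambda L}{2m-1}.
\]
\end{theorem}
\begin{proof}
For $x=\lambda\sin t$ we have $p(x)=\frac{x}{2m-1}\sum_{|k|<m}\cos(2kt)$. Thus $|p(x)|\leq\min\{|x|,\lambda/(2m-1)\}$. Since $1-\cos(2kt)\leq2|k||\sin t|$, we also have $|p(x)-x|\leq mx^2/\lambda$. So the bias is at most $m\phi^2/\lambda$, and \eqref{eqn:subgamma} applied to $p(\mat A)$ gives the rest.
\end{proof}

\section{A game on Gram matrices}
This section collects the tools for the exponential lower bounds. All four lemmas are proved in Appendix \ref{apx:proofs}. Put
\[
 d:=2m+1,\qquad \ell:=\min\{\lambda,\phi/\sqrt d\},
\]
and let $\mathcal B_k$ be the set of symmetric $k\times k$ matrices with 2-norm at most one. Volumes and densities of symmetric matrices refer to the entries on and above the diagonal.

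\begin{definition}\label{def:game}
In the {\em Gram game}, a referee holds a number $\theta$ and a matrix $\mat H$ drawn uniformly from $\mathcal B_d$. In round $j=1,\ldots,m$, the player picks $\bs\nu_j\in\R^{j-1}$ and the referee forms
\[
 \mat q_j=\mat Y_{j-1}\bs\nu_j+\mat g_j,\qquad \mat y_j=\mat H\mat q_j.
\]
Here $\mat Q_j=[\mat q_1,\ldots,\mat q_j]$, $\mat Y_j=[\mat y_1,\ldots,\mat y_j]$, and $\mat g_j$ is a fresh standard Gaussian vector in the orthogonal complement of the range of $\mat Y_{j-1}$. The player is then shown
\[
 \mat S_j=\mat Y_j^T\mat Y_j\quad\text{and}\quad\mat T_j=\mat Q_j^T\mat Y_j+\theta\mat I.
\]
A {\em strategy} specifies each $\bs\nu_j$ as a measurable function of $(\mat S_{j-1},\mat T_{j-1})$.
\end{definition}

Write $\mat S=\mat S_m$ and $\mat T=\mat T_m$. Let $\mat N$ be the strictly upper triangular matrix with $\bs\nu_j$ above the diagonal in column $j$. The part of column $j$ of $\mat T$ above the diagonal is $\mat S_{j-1}\bs\nu_j$. Equivalently,
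\begin{equation}\label{eqn:legal}
 \mat T-\mat S\mat N\ \text{ is lower triangular}.
\end{equation}
In particular $\tr(\mat N^T\mat T)=\tr(\mat N^T\mat S\mat N)$.

A {\em transcript} consists of a positive definite $\mat S$ and the diagonal of $\mat T$. For a fixed strategy, it determines $\mat N$ and the rest of $\mat T$. Let $p_\theta$ be the density of the transcript, and define
\[
 \ov(\theta):=\inf_{\text{strategies}}\int\min\{p_\theta,p_{-\theta}\}.
\]

\begin{lemma}\label{lemma:reduction}
If $\theta\geq\varepsilon/\ell+d$, then $\delta_m(\varepsilon)\geq\frac12\ov(\theta)$.
\end{lemma}

\subsection{Completions}
The player never sees $\mat Q_m^T\mat Q_m$. The next definition describes the values that this matrix could take.

\begin{definition}
A symmetric matrix $\mat C$ is a {\em $(\theta,s)$-completion} of $(\mat S,\mat T)$ if, in the semidefinite order,
\[
 \begin{bmatrix}\mat C&\mat T-\theta\mat I\\ \mat T-\theta\mat I&\mat S\end{bmatrix}\succeq\mat 0
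 \quad\text{and}\quad \mat S\preceq s^2\mat C.
\]
Its {\em cost} is $\cost(\mat C):=\tr(\mat C)-\tr(\mat N^T\mat S\mat N)$.
\end{definition}

The cost of $\mat Q_m^T\mat Q_m$ is $\sum_j\|\mat g_j\|^2$. Accordingly, a cheap completion gives a lower bound on the density.

\begin{lemma}\label{lemma:density}
Fix a strategy and $0<s<1$. At any transcript that has a $(\theta,s)$-completion $\mat C$,
\[
 p_\theta\geq e^{-O(m^2)}\,(1-s)^{(m+1)(m+2)/2}\;e^{-\cost(\mat C)/2}\;
 \frac{\prod_{j<m}(\det\mat S_j)^{1/2}}{\det(\mat C+m\mat I)^{(m+2)/2}}.
\]
\end{lemma}

Let $\mat S=\mat R^T\mat R$ be the Cholesky factorization, with $\mat R$ upper triangular. The last factor above will be compared with
\[
 w(\mat S):=\frac{\prod_{j<m}(\det\mat S_j)^{1/2}}{(\det\mat S)^{(m+2)/2}}=\prod_{j=1}^mR_{jj}^{-(j+2)}.
\]

\subsection{A random adversary}
We now replace the referee by an adversary who invents the answers round by round. The answers must have cheap completions for both $\theta$ and $-\theta$. They must also be spread over a set of sufficient volume.

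\begin{lemma}\label{lemma:random}
Let $\theta\geq50m$. There is a randomized rule that extends $(\mat S_{j-1},\mat T_{j-1})$ to $(\mat S_j,\mat T_j)$, given $\bs\nu_j$ and subject to \eqref{eqn:legal}, such that against every strategy the following hold together with probability at least $\frac12$.
\begin{enumerate}[label=(\alph*),noitemsep]
 \item The density of the transcript (the product of the $m$ conditional densities) is at most $e^{O(m^2)}w(\mat S)$.
 \item $\|\mat R^{-T}\mat T-\mat R\mat N\|_F^2+\theta^2\|\mat R^{-1}\|_F^2\leq257m\theta$.
 \item For every $\vartheta\in[-\theta,\theta]$, the matrix
 \[
  \mat C_\vartheta=(\mat T-\vartheta\mat I)\mat S^{-1}(\mat T-\vartheta\mat I)+2\theta^2\mat S^{-1}
 \]
 is a $(\vartheta,\frac12)$-completion of cost $O(m\theta)$, and $\det(\mat C_\vartheta+m\mat I)\leq e^{O(m)}\det\mat S$.
\end{enumerate}
\end{lemma}

\subsection{A deterministic adversary}
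The sharp constant needs a more economical adversary. For a real polynomial $p$, expand $p(\sin t)=\sum_k\hat p_ke^{ikt}$ and define
\[
 \Lambda(p):=-\sum_k|k|\,\hat p_k,\qquad \Lambda_\pm(p):=\Lambda(p)\mp p'(0).
\]
These functionals act on matrix polynomials entry by entry.

\begin{lemma}\label{lemma:fourier}
Let $\mat N\in\R^{m\times m}$ be strictly upper triangular, let $\mat M(x)=(\mat I-x\mat N)^{-1}$, and set
\[
 \mat S^\star=\Lambda(x^2\mat M^T\mat M),\qquad \mat T^\star=\Lambda(x\mat M^T\mat M).
\]
This pair satisfies \eqref{eqn:legal}, and its leading $j\times j$ blocks depend only on the first $j$ columns of $\mat N$. Moreover, there is a matrix $\mat K\succeq\mat 0$ of trace $2m$ such that
\[
 \mat C_\pm^\star=\Lambda_\pm(\mat M^T\mat M)+\mat K
\]
is a $(\pm1,1)$-completion of $(\mat S^\star,\mat T^\star)$ of cost exactly $2m$.
\end{lemma}

The lemma is a dual, matrix-valued relative of Bernstein's inequality $|p'(0)|\leq\deg(p)\max_{[-1,1]}|p|$. Up to scaling, the filter in Theorem \ref{thm:cheb} is extremal for that inequality, which explains why the two constants nearly agree.

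\section{Minimax theorems}

\subsection{Many samples}
We start with the normal part of the tail (proof in Appendix \ref{apx:normal}).

\begin{theorem}\label{thm:normal}
Let $g$ be a standard normal variable. For all $m$ and $\varepsilon>0$,
\begin{equation}\label{eqn:normal}
 \delta_m(\varepsilon)\geq\prob\left(\phi\sqrt{2/m}\,|g|\geq\varepsilon\right).
\end{equation}
For fixed $\lambda$, $\phi$ and $\varepsilon$,
\[
 \lim_{m\to\infty}\frac1m\log\frac1{\delta_m(\varepsilon)}=\frac{\varepsilon^2}{4\phi^2}.
\]
\end{theorem}

With $u=\varepsilon\lambda/\phi^2$, this limit equals $\rho u^2/4$. The corresponding limit for the Gamma bound of Theorem \ref{thm:hallman} is the smaller number $\frac\rho2(u-\log(1+u))$.

\subsection{All tolerances}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that for all $m\geq1$, $\varepsilon>0$ and $0<\lambda\leq\phi$,
\[
 \tfrac12e^{-C\mathcal E}\leq\delta_m(\varepsilon)\leq4e^{-c\mathcal E},
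\]
where $\mathcal E$ is given by \eqref{eqn:exponent}. The upper bound is attained by a nonadaptive algorithm.
\end{theorem}
\begin{proof}
If $\lambda_m=\lambda$, the upper bound follows from Theorem \ref{thm:ck}. Otherwise $\mathcal E\leq\min\{m\varepsilon^2/\phi^2,\,m^{3/2}\varepsilon/\phi\}$. Theorem \ref{thm:trim} with $L=c\mathcal E$ then bounds the error by $240(\sqrt c+c)\varepsilon$, which is less than $\varepsilon$ for small $c$.

For the lower bound, suppose first that $\varepsilon\lambda_m\leq\phi^2$. Then $m\varepsilon^2/(2\phi^2)\leq\mathcal E$, and the claim follows from \eqref{eqn:normal} and the inequality $\prob(|g|\geq x)\geq\frac12e^{-x^2}$.

Suppose now that $\varepsilon\lambda_m>\phi^2$. Since $\lambda_m/\sqrt3\leq\ell\leq\lambda_m$, we have $\varepsilon/\ell>\phi^2/\lambda_m^2\geq m$. So $\theta=50\varepsilon/\ell$ meets the hypotheses of Lemmas \ref{lemma:reduction} and \ref{lemma:random}. Fix a strategy, and let $\pi$ be the density of the random adversary's transcript. On the event of Lemma \ref{lemma:random}, Lemma \ref{lemma:density} with $s=\frac12$ gives
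\[
 \min\{p_\theta,p_{-\theta}\}\geq e^{-O(m\theta)}w(\mat S)\geq e^{-O(m\theta)}\pi.
\]
Integrating over that event gives $\ov(\theta)\geq e^{-O(m\theta)}$. Finally $m\theta=O(\mathcal E)$, because $\mathcal E\geq m\varepsilon/(2\lambda_m)$.
\end{proof}

\subsection{The far tail}
Adding the answers of the two adversaries yields the sharper bound (proof in Appendix \ref{apx:far}).

\begin{theorem}\label{thm:far}
For each $m\geq1$ there is a constant $c_m>0$ such that for all $\varepsilon>0$ and $0<\lambda\leq\phi$,
\begin{equation}\label{eqn:far}
 \delta_m(\varepsilon)\geq c_m\left(1+\frac\varepsilon\ell\right)^{-5m^2}e^{-m\varepsilon/\ell},
 \qquad \ell=\min\left\{\lambda,\frac{\phi}{\sqrt{2m+1}}\right\}.
\end{equation}
If $\rho\geq2m+1$, then
\[
 \frac{2m-1}{2\lambda}\leq\liminf_{\varepsilon\to\infty}\frac1\varepsilon\log\frac1{\delta_m(\varepsilon)}
 \leq\limsup_{\varepsilon\to\infty}\frac1\varepsilon\log\frac1{\delta_m(\varepsilon)}\leq\frac{m}{\lambda}.
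\]
\end{theorem}

\section{Application to query complexity}
The next statements measure the error in units of $\|\mat A\|_F$ and assume no prior knowledge of either norm.

\begin{corollary}\label{cor:queries}
Let $\varepsilon>0$, $0<\delta\leq\frac14$ and $L=\log(1/\delta)$. Up to absolute constant factors,
\[
 1+\frac{L}{\varepsilon^2}+\left(\frac L\varepsilon\right)^{2/3}
\]
queries are necessary and sufficient to guarantee $|\hat t-\tr(\mat A)|\leq\varepsilon\|\mat A\|_F$ with probability at least $1-\delta$ for every real symmetric $\mat A$ of every dimension.
\end{corollary}
\begin{proof}
Sufficiency is Theorem \ref{thm:trim} with $2L$ in place of $L$. At least one query is clearly necessary. Theorem \ref{thm:main}, with $\lambda=\phi=1$ and tolerance $2\varepsilon$, gives $L/2\leq L-\log2\leq C\min\{4m\varepsilon^2,\,2m^{3/2}\varepsilon\}$.
\end{proof}

For $\varepsilon<1$ the middle term dominates, in agreement with \cite{wzz}. The last term takes over when $\varepsilon>L^{1/4}$. Such tolerances are not vacuous, since $|\tr(\mat A)|$ can be as large as $\sqrt n\,\|\mat A\|_F$.

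\begin{corollary}\label{cor:subgaussian}
Let $\delta$ and $L$ be as above, and consider the sub-Gaussian guarantee $\varepsilon=K\sqrt{L/m}$. If $L\leq m^2$, some $m$-query algorithm meets it with an absolute constant $K$. Conversely, if an $m$-query algorithm meets it, then $L=O(K^2m^2)$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{thm:trim}. The second follows from the bound $L=O(m^{3/2}\varepsilon)$ in the previous proof.
\end{proof}

For the mean of $m$ independent scalar samples with finite variance, the analogous limit is $L\asymp m$ \cite{dllo}. Trace estimation reaches $L\asymp m^2$, which is the number of entries of $\mat Z^T\mat A\mat Z$.

\section{Conclusion}
The exponential decay in Hallman's bound cannot be avoided by changing the algorithm. When $\phi^2/\lambda^2\geq2m+1$, a better algorithm can at most double its rate, and a Chebyshev filter comes within a factor $1-1/(2m)$ of doing so. Gains of more than a constant factor in the exponent require $m$ to be large compared with $\phi^2/\lambda^2$, and trimming then achieves them without adaptivity.

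These gains occur at very small failure probabilities, and the absolute constants have not been optimized, so the two estimators mainly serve to show that the lower bounds are tight. We have not found the exact far-tail rate for fixed $m$. Nor have we treated algorithms that know $\|\mat A\|_F$ exactly, or the positive semidefinite family of \cite{hallman}.

\appendix
\section{Proofs}\label{apx:proofs}

\subsection{The trimmed estimator}\label{apx:trim}
\begin{proof}[Proof of Theorem \ref{thm:trim}]
Write $\phi=\|\mat A\|_F$. Split $\mat A=\mat A_0+\mat A_1$, where $\mat A_1$ carries the $k$ eigenvalues of largest magnitude (all of them if $k\geq n$). Then
\[
 \|\mat A_0\|_2\leq\frac{\phi}{\sqrt{k+1}},\qquad|\tr(\mat A_1)|\leq\phi\sqrt k\leq\phi\sqrt{L/m}.
\]
Let $\mat W=\mat Z^T\mat A_0\mat Z-\tr(\mat A_0)\mat I$ have eigenvalues $w_1'\geq\ldots\geq w_m'$. Since $\mat Z^T\mat A_1\mat Z$ has rank at most $k$, interlacing gives $w_{i+k}'\leq w_i-\tr(\mat A_0)\leq w_{i-k}'$ for $k<i\leq m-k$. Summing over $i$,
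\[
 (m-2k)\,|\hat t-\tr(\mat A_0)|\leq|\tr(\mat W)|+\|\mat W\|_{(2k)},
\]
where $\|\mat W\|_{(2k)}$ is the sum of the $2k$ largest singular values.

This sum is the maximum of $\tr(\mat U^T\mat W\mat V)$ over $m\times2k$ contractions $\mat U$ and $\mat V$. These contractions have a $\frac14$-net in the 2-norm of size at most $9^{2km}$, and restricting both $\mat U$ and $\mat V$ to the net loses at most a factor of two. So it suffices to control $\tr(\mat B\mat W)$ for at most $1+9^{4km}\leq2e^{9L}$ symmetric contractions $\mat B$, one of which is $\mat I$.

Each $\tr(\mat B\mat W)$ is a centered Gaussian quadratic form with matrix $\mat B\otimes\mat A_0$. By \eqref{eqn:subgamma} with $x=10L$, outside an event of probability at most $4e^{-L}$,
\[
 |\tr(\mat W)|+\|\mat W\|_{(2k)}\leq3\left(2\phi\sqrt{10mL}+\frac{20\phi L}{\sqrt{k+1}}\right).
\]
The result follows from $m-2k\geq m/2$ and $(k+1)^{-1/2}\leq\sqrt{m/L}+2/\sqrt m$.
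\end{proof}

\subsection{Reduction to the game}
\begin{proof}[Proof of Lemma \ref{lemma:reduction}]
Define $\mat A_\theta$ by \eqref{eqn:hard}, with $\mat H$ uniform on $\mathcal B_d$ and $\bs\Gamma\in\R^{n\times d}$ an independent standard Gaussian matrix. As $n\to\infty$ we have $\bs\Gamma^T\bs\Gamma/n\to\mat I$, and $\|\mat H\|_2<1$ almost surely. Hence, with probability tending to one, $\ell\mat A_{\pm\theta}\in\fam$ and $\pm\tr(\ell\mat A_{\pm\theta})>\ell(\theta-d)\geq\varepsilon$. An algorithm with worst-case failure probability $\delta$ therefore gives a test between $\theta$ and $-\theta$ whose two error probabilities sum to at most $2\delta+o(1)$.

We show that a randomized player in the Gram game can simulate this test for every $n>m$. We may assume that the queries $\mat x_1,\ldots,\mat x_m$ are orthonormal. Set $\mat q_j=\bs\Gamma^T\mat x_j$ and $\mat y_j=\mat H\mat q_j$, and define $\mat S_j$ and $\mat T_j$ as in the game. Let $\mat U_j=[\mat u_1,\ldots,\mat u_j]$ be the Gram--Schmidt orthonormalization of $\mat Y_j$. Let $\mat P_j$ project onto the orthogonal complement of $\mat x_1,\ldots,\mat x_j$, and put $\bs\gamma_j=\mat P_j\bs\Gamma\mat u_j$. Then
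\[
 n\mat A_\theta\mat x_j=\sum_{i\leq j}T_{ij}\mat x_i+\mat P_j\sum_{i\leq j}R_{ij}\bs\gamma_i.
\]
So the $j$th response can be computed from $\mat S_j$, $\mat T_j$ and $\bs\gamma_1,\ldots,\bs\gamma_j$.

Condition on $\mat H$ and on the algorithm's random seed, and reveal $\mat q_1,\bs\gamma_1,\mat q_2,\bs\gamma_2,\ldots$ in turn. By induction, after round $j-1$ the block $\mat P_{j-1}\bs\Gamma(\mat I-\mat U_{j-1}\mat U_{j-1}^T)$ is still standard Gaussian on its row and column spaces. Indeed, each step exposes one row or one column of the current block, in a direction determined by what has already been revealed.

For $i<j$, the coordinate $\mat u_i^T\mat q_j=\bs\gamma_i^T\mat x_j$ is known to the simulator before round $j$. Together with $\mat S_{j-1}$, these coordinates determine a move $\bs\nu_j$. The remaining component of $\mat q_j$ is standard Gaussian in the complement of the range of $\mat Y_{j-1}$, exactly as in the game. In particular the $\mat q_j$, and hence the $\mat y_j$, are almost surely linearly independent. Finally, $\bs\gamma_j$ is a fresh standard Gaussian vector in the range of $\mat P_j$, so the player can generate it privately.

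Once the player's private randomness is fixed, the player follows a strategy, and the error probabilities of any test sum to at least $\int\min\{p_\theta,p_{-\theta}\}\geq\ov(\theta)$. Now let $n\to\infty$.
\end{proof}

\subsection{The density of a transcript}
\begin{proof}[Proof of Lemma \ref{lemma:density}]
Let $\mat C_j'=\mat Q_j^T\mat Q_j$ and $\mat C'=\mat C_m'$. We first compute the joint density of $\mat C'$ and the transcript.

Take $k<d$ linearly independent vectors in $\R^d$ with Gram determinant $\Delta_k$, and let $\Delta_{k+1}$ be the Gram determinant after a further vector $\mat v$ is appended. Map $\mat v$ to its $k$ inner products with the given vectors and its squared norm. By polar coordinates in the orthogonal complement, the image of Lebesgue measure has density
\begin{equation}\label{eqn:gram}
 \omega_{d-k}\,\Delta_{k+1}^{(d-k-2)/2}\Delta_k^{-(d-k-1)/2},\qquad\omega_l:=\frac{\pi^{l/2}}{\Gamma(l/2)}.
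\end{equation}
Suppose instead that the inner products with a subfamily, whose Gram matrix is $\bs\Sigma$, are held fixed. Then Lebesgue measure on the resulting affine space gives the remaining coordinates the density \eqref{eqn:gram} multiplied by $(\det\bs\Sigma)^{1/2}$. We apply this to the sequence $\mat q_1,\mat y_1,\ldots,\mat q_m,\mat y_m$.

Given the earlier vectors, $\mat q_j$ has fixed inner products with $\mat Y_{j-1}$, so $\bs\Sigma=\mat S_{j-1}$. Its density on the affine space is $(2\pi)^{-(d-j+1)/2}e^{-\|\mat g_j\|^2/2}$.

Given the earlier vectors and $\mat q_j$, the matrix $\mat H$ is uniform on the slice of $\mathcal B_d$ where $\mat H\mat Q_{j-1}=\mat Y_{j-1}$. Work in an orthonormal basis that begins with the Gram--Schmidt vectors of $\mat q_1,\ldots,\mat q_j$. Let $V_j$ be the volume of the set of trailing $(d-j)\times(d-j)$ blocks that, together with the first $j$ rows and columns of $\mat H$, give a matrix in $\mathcal B_d$. Thus $V_0=\vol(\mathcal B_d)$. The last $d-j+1$ entries of column $j$ have conditional density $V_j/V_{j-1}$, and they enter $\mat y_j$ multiplied by $(\det\mat C_j'/\det\mat C_{j-1}')^{1/2}$. So $\mat y_j$ has density
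\[
 \frac{V_j}{V_{j-1}}\left(\frac{\det\mat C_{j-1}'}{\det\mat C_j'}\right)^{(d-j+1)/2}
\]
on the affine space $\mat Q_{j-1}^T\mat y_j=\mat Y_{j-1}^T\mat q_j$, for which $\bs\Sigma=\mat C_{j-1}'$.

These descriptions show that the $2m$ vectors are almost surely linearly independent. By rotation invariance, every factor above depends only on their Gram matrix, so the joint density is the product of the factors. The powers of $\Delta_k$ telescope to $\Delta_{2m}^{(d-2m-1)/2}=1$. The $V_j$ and the powers of $\det\mat C_j'$ telescope as well. Wherever the Gram matrix is positive definite, the joint density is therefore
\begin{equation}\label{eqn:joint}
 \frac{\prod_{l=2}^d\omega_l}{(2\pi)^{3m(m+1)/4}}\cdot\frac{V_m}{\vol(\mathcal B_d)}\cdot e^{-\cost(\mat C')/2}\,
 \frac{\prod_{j<m}(\det\mat S_j)^{1/2}}{(\det\mat C')^{(m+2)/2}}.
\end{equation}

We integrate \eqref{eqn:joint} over $\mat C\prec\mat C'\prec\mat C+m\mat I$, a set of volume $(m/2)^{m(m+1)/2}\vol(\mathcal B_m)$. On this set the Gram matrix is positive definite, $\cost(\mat C')\leq\cost(\mat C)+m^2$, and $\mat S\preceq s^2\mat C'$. The last condition says that the block formed by the first $m$ columns of $\mat H$ has 2-norm at most $s$.

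By the norm-preserving dilation theorem \cite{dkw}, a $2\times2$ block matrix whose first block row and first block column have 2-norm at most $s$ can be completed to a matrix of 2-norm at most $s$. Averaging with the transpose makes the trailing block symmetric. Any symmetric perturbation of that block with 2-norm at most $1-s$ keeps the matrix in $\mathcal B_d$. Hence
\[
 V_m\geq(1-s)^{(m+1)(m+2)/2}\vol(\mathcal B_{m+1}).
\]

It remains to collect the constants. We have $\vol(\mathcal B_k)=k^{-k^2/4}e^{O(k^2)}$. For the upper bound, $\mathcal B_k$ lies in a Euclidean ball of radius $\sqrt k$ and dimension $k(k+1)/2$. For the lower bound, a symmetric Gaussian matrix whose entry variances are a small multiple of $1/k$ lies in $\mathcal B_k$ with probability at least $\frac12$, and its density is at most $O(k)^{k(k+1)/4}$. So, up to factors $e^{O(m^2)}$,
\[
 \prod_{l=2}^d\omega_l=m^{-m^2},\qquad
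 \frac{\vol(\mathcal B_{m+1})}{\vol(\mathcal B_d)}=m^{3m^2/4},\qquad
 (m/2)^{m(m+1)/2}\vol(\mathcal B_m)=m^{m^2/4}.
\]
The three powers of $m$ cancel.
\end{proof}

\subsection{The random adversary}
\begin{proof}[Proof of Lemma \ref{lemma:random}]
Let $\mat R_j$ be the Cholesky factor of $\mat S_j$, and define
\[
 \bs\Theta_j=\mat R_j^{-T}(\mat T_j+i\theta\mat I),\qquad
 \mat G_j=\mat R_j(\mat T_j+i\theta\mat I)^{-1}\mat R_j^T=\mat F_j-i\mat B_j.
\]
Here $\mat F_j$ is real symmetric and $\mat B_j=\theta\mat R_j(\mat T_j^2+\theta^2\mat I)^{-1}\mat R_j^T\succ\mat 0$. Directly from the definitions,
\begin{equation}\label{eqn:identities}
 \mat G_j\bs\Theta_j=\mat R_j,\qquad\overline{\bs\Theta}_j\bs\Theta_j^T=\theta\mat B_j^{-1}.
\end{equation}

{\em The rule.} In round $j$, put $\mat v=\mat R_{j-1}\bs\nu_j$ and $\zeta=(\theta+\mat v^T\mat B_{j-1}\mat v)^{1/2}$. Draw $\beta_j$ uniformly from $[\frac1{16},\frac18]$, and draw an independent standard Gaussian vector $(\bs\xi_j,\xi_j')\in\R^{j-1}\times\R$. Choose the new column $(\mat r;R_{jj})$ of $\mat R$ and the new diagonal entry of $\mat T$ to be
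\begin{equation}\label{eqn:rule}
 R_{jj}=\beta_j\zeta,\qquad
 \mat r=\mat F_{j-1}\mat v+\frac{R_{jj}}{\sqrt\theta}\mat B_{j-1}^{1/2}\bs\xi_j,\qquad
 T_{jj}=\mat r^T\mat v+R_{jj}\xi_j'.
\end{equation}
By \eqref{eqn:legal}, the rest of the new column of $\mat T$ is $\mat R_{j-1}^T\mat v$.

{\em The good event.} We pad vectors and matrices with zeros where needed. Let $\bs\Xi$ be the $m\times m$ matrix whose $j$th column is $\mat B_{j-1}^{1/2}\bs\xi_j$ if $\|\mat B_{j-1}\|_2\leq1$, and zero otherwise. For fixed unit vectors $\mat x$ and $\mat x'$, the quantity $\mat x^T\bs\Xi\mat x'$ is a sum of conditionally centered Gaussian terms, and the $j$th has conditional variance at most $(x_j')^2$. It therefore exceeds $\sqrt\theta/2$ with probability at most $e^{-\theta/8}$. Taking $\frac14$-nets of the sphere gives
\[
 \prob(\|\bs\Xi\|_2>\sqrt\theta)\leq81^me^{-\theta/8}\leq\tfrac14.
\]
Also $m\,\prob(\chi_m^2>\theta)\leq m2^{m/2}e^{-\theta/4}\leq\frac14$. So with probability at least $\frac12$,
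\begin{equation}\label{eqn:good}
 \|\bs\Xi\|_2\leq\sqrt\theta\quad\text{and}\quad\|\bs\xi_j\|^2+(\xi_j')^2\leq\theta\ \text{ for all }j.
\end{equation}
Assume \eqref{eqn:good} from now on.

{\em Part (a).} The Schur complement of the leading block in $\mat T_j+i\theta\mat I$ is
\[
 T_{jj}+i\theta-\mat v^T\mat G_{j-1}\mat v=\zeta^2(\alpha_j+i),\qquad
 \alpha_j:=\frac{R_{jj}}{\zeta^2}\left(\frac{\bs\xi_j^T\mat B_{j-1}^{1/2}\mat v}{\sqrt\theta}+\xi_j'\right).
\]
By Cauchy--Schwarz and \eqref{eqn:good}, $|\alpha_j|\leq\beta_j\leq\frac18$. Consequently
\begin{equation}\label{eqn:Dj}
 D_j:=\frac{|\det(\mat T_j+i\theta\mat I)|}{\det\mat S_j}=\prod_{l\leq j}\frac{\sqrt{1+\alpha_l^2}}{\beta_l^2}\leq260^j.
\end{equation}
The new entries of the transcript are $\mat R_{j-1}^T\mat r$, $\|\mat r\|^2+R_{jj}^2$ and $T_{jj}$. They are an injective function of $(\beta_j,\bs\xi_j,\xi_j')$, with Jacobian
\[
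 \zeta\cdot\left(\frac{R_{jj}}{\sqrt\theta}\right)^{j-1}(\det\mat B_{j-1})^{1/2}\cdot R_{jj}\cdot2R_{jj}\det\mat R_{j-1}
 =\frac{2R_{jj}^{j+2}}{\beta_jD_{j-1}}.
\]
The density of $(\beta_j,\bs\xi_j,\xi_j')$ is at most $16$. So the $j$th conditional density is at most $D_{j-1}R_{jj}^{-(j+2)}$, and (a) follows from \eqref{eqn:Dj}.

{\em Part (b).} By \eqref{eqn:legal}, the left side of (b) equals $\mathcal D:=\|\bs\Theta_m\|_F^2-\|\mat R\mat N\|_F^2$. Block multiplication and the first identity in \eqref{eqn:identities} give
\[
 \bs\Theta_j=\begin{bmatrix}\bs\Theta_{j-1}&\mat v\\
 R_{jj}^{-1}(\mat G_{j-1}\mat v-\mat r)^T\bs\Theta_{j-1}&R_{jj}^{-1}(T_{jj}-\mat r^T\mat v+i\theta)\end{bmatrix}.
\]
The vector $\mat v$ is column $j$ of $\mat R\mat N$, so $\mathcal D$ is the sum over $j$ of the squared norms of these last rows. By the second identity in \eqref{eqn:identities} and by \eqref{eqn:rule}, the $j$th term is
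\begin{align*}
 &R_{jj}^{-2}\left(\theta\|\mat B_{j-1}^{-1/2}(\mat r-\mat F_{j-1}\mat v)\|^2+\theta\,\mat v^T\mat B_{j-1}\mat v+(T_{jj}-\mat r^T\mat v)^2+\theta^2\right)\\
 &\qquad=\|\bs\xi_j\|^2+(\xi_j')^2+\theta/\beta_j^2\leq257\theta.
\end{align*}

{\em A bound on $\mat G_m$.} Define the real vectors
\[
 \mat b_j=\beta_j\begin{bmatrix}\theta^{-1/2}\mat B_{j-1}^{1/2}\bs\xi_j\\1\end{bmatrix},\qquad
 \mat a_j=\frac1\zeta\begin{bmatrix}\mat B_{j-1}\mat v\\0\end{bmatrix},\qquad
 \mat a_j'=\frac{\mat a_j+\alpha_j\mat b_j}{\sqrt{1+\alpha_j^2}}.
\]
Then $(\mat r-\mat G_{j-1}\mat v;\,R_{jj})=\zeta(\mat b_j+i\mat a_j)$, and the formula for a block inverse gives
\[
 \mat G_j-\mat G_{j-1}=\frac{(\mat b_j+i\mat a_j)(\mat b_j+i\mat a_j)^T}{\alpha_j+i}=(\alpha_j-i)\,\mat c_j\mat c_j^T,\qquad
 \mat c_j:=\frac{1-i\alpha_j}{\sqrt{1+\alpha_j^2}}\,\mat b_j+i\mat a_j'.
\]
Taking imaginary parts, $\mat B_j-\mat B_{j-1}=\mat b_j\mat b_j^T-\mat a_j'\mat a_j'^T$. Since $\mat B_j\succeq\mat 0$, it follows that
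\[
 \|\mat B_j\|_2\leq\|[\mat b_1,\ldots,\mat b_j]\|_2^2
 \quad\text{and}\quad
 \|[\mat a_1',\ldots,\mat a_j']\|_2\leq\|[\mat b_1,\ldots,\mat b_j]\|_2.
\]
Suppose that $\|\mat B_l\|_2\leq1$ for all $l<j$. Then for $l\leq j$, the vector $\mat b_l$ is $\beta_l$ times column $l$ of $\mat I+\bs\Xi/\sqrt\theta$. So $\|[\mat b_1,\ldots,\mat b_j]\|_2\leq\frac14$, and in particular $\|\mat B_j\|_2\leq1$. By induction this holds for every $j$. Hence $\|[\mat c_1,\ldots,\mat c_m]\|_2\leq\frac12$, and $\|\mat G_m\|_2\leq\frac14\sqrt{65/64}\leq\frac13$.

{\em Part (c).} Let $\widehat{\mat C}=\bs\Theta_m^*\bs\Theta_m$. Since $\mat R=\mat G_m\bs\Theta_m$, we have $9\mat S\preceq\widehat{\mat C}$. Next,
\[
 \bs\Theta_m=\mat R^{-T}(\mat T-\vartheta\mat I)+(\vartheta+i\theta)\mat R^{-T},\qquad|\vartheta+i\theta|^2\leq2\theta^2,
\]
which gives
\[
 \widehat{\mat C}\preceq2\mat C_\vartheta\quad\text{and}\quad\mat C_\vartheta\preceq2\widehat{\mat C}+6\theta^2\mat S^{-1}.
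\]
Thus $\mat S\preceq\frac14\mat C_\vartheta$. The block matrix in the definition of a completion has Schur complement $2\theta^2\mat S^{-1}\succ\mat 0$, so $\mat C_\vartheta$ is a $(\vartheta,\frac12)$-completion. By \eqref{eqn:legal} and $\tr(\mat N)=0$,
\[
 \cost(\mat C_\vartheta)=\|\mat R^{-T}(\mat T-\vartheta\mat I)-\mat R\mat N\|_F^2+2\theta^2\|\mat R^{-1}\|_F^2\leq4\mathcal D.
\]
Finally, put $\mat E=6\theta^2\mat S^{-1}+\theta\mat I$. Using $m\leq\theta$ and $2\widehat{\mat C}\succeq18\mat S$,
\[
 \frac{\det(\mat C_\vartheta+m\mat I)}{\det(2\widehat{\mat C})}
 \leq\det\left(\mat I+\tfrac1{18}\mat E^{1/2}\mat S^{-1}\mat E^{1/2}\right)
 \leq\det(\mat I+\theta\mat S^{-1})^2\leq e^{2\theta\tr(\mat S^{-1})}.
\]
The right side is at most $e^{514m}$ by (b). Also $\det\widehat{\mat C}=D_m^2\det\mat S$, so \eqref{eqn:Dj} completes the proof.
\end{proof}

\subsection{The deterministic adversary}
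\begin{proof}[Proof of Lemma \ref{lemma:fourier}]
The matrix $\mat M(x)$ is an upper triangular polynomial in $x$. This gives the claim about leading blocks, and shows that $\mat T^\star-\mat S^\star\mat N=\Lambda(x\mat M^T)$ is lower triangular. Note also that
\begin{equation}\label{eqn:moments}
 \Lambda_\pm(x\mat M^T\mat M)=\mat T^\star\mp\mat I,\qquad\Lambda_\pm(x^2\mat M^T\mat M)=\mat S^\star.
\end{equation}

Let $\mat J=\mat N(\mat I+\sqrt{\mat I-\mat N^2})^{-1}$, defined by a terminating power series. It is nilpotent and satisfies $(\mat I+\mat J^2)\mat N=2\mat J$. Therefore
\[
 \mat M(\sin t)=(\mat I+\mat J^2)(\mat I+ie^{it}\mat J)^{-1}(\mat I-ie^{-it}\mat J)^{-1}.
\]
Expanding the two inverses shows that for $k\geq0$, the $k$th Fourier coefficient of $\mat M(\sin t)$ is $(-i\mat J)^k$ times the zeroth.

Let $\mathcal K$ be the space of sequences $a=(\mat a_1,\mat a_2,\ldots)$ in $\mathbb C^m$ that satisfy $\mat a_{l+1}=-i\mat J\mat a_l$. These sequences have finite support. Write $\|a\|^2=\sum_l\|\mat a_l\|^2$ and $\bs\sigma(a)=\sum_l\mat a_l$. The space has dimension $m$. For an orthonormal basis $a^{(1)},\ldots,a^{(m)}$, define
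\[
 \mat K=2\re\sum_{r=1}^m\bs\sigma(a^{(r)})\bs\sigma(a^{(r)})^*\succeq\mat 0.
\]
The left shift $\mathsf L$ maps $\mathcal K$ into itself and is nilpotent there, so its positive powers have trace zero. Since $\|\bs\sigma(a)\|^2=\|a\|^2+2\re\sum_{k\geq1}\langle\mathsf L^ka,a\rangle$, summing over the basis gives $\tr(\mat K)=2m$. By Cauchy--Schwarz,
\begin{equation}\label{eqn:kernel}
 2|\mat v^T\bs\sigma(a)|^2\leq\|a\|^2\,\mat v^T\mat K\mat v\qquad\text{for all }\mat v\in\R^m,\ a\in\mathcal K.
\end{equation}

Now take $\mat v,\mat v'\in\R^m$, and let $\mat f(t)=\sum_k\mat f_ke^{ikt}$ be either of the real functions
\[
 \mat M(\sin t)(\mat v+\mat v'\sin t)\quad\text{or}\quad\mat M(\sin t)\mat v\cos t.
\]
In both cases $\mat f(0)=\mat v$, and $\|\mat f(t)\|^2=p(\sin t)$ for a real polynomial $p$. The factor multiplying $\mat M(\sin t)$ has frequencies in $\{-1,0,1\}$, so $\mat f_{k+1}=-i\mat J\mat f_k$ for $k\geq1$. The tail sums $\mat a_l=\sum_{k\geq l}\mat f_k$, $l\geq1$, therefore form an element $a$ of $\mathcal K$.

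For $k'<k$, the difference $k-k'$ counts the integers $l$ with $k'<l\leq k$. Using this, along with $\mat f_{-k}=\overline{\mat f}_k$ and $\sum_k\mat f_k=\mat v$, we get
\[
 \Lambda(p)=-\sum_{k,k'}|k-k'|\,\mat f_{k'}^*\mat f_k
 =-2\re\sum_{l\in\mathbb Z}\Big(\sum_{k'<l}\mat f_{k'}\Big)^*\Big(\sum_{k\geq l}\mat f_k\Big)
 =4\|a\|^2-4\re\mat v^T\bs\sigma(a).
\]
Similarly $p'(0)=2\mat v^T\mat f'(0)=-4\im\mat v^T\bs\sigma(a)$. So by \eqref{eqn:kernel},
\[
 \Lambda_\pm(p)\geq4\|a\|^2-4\sqrt2\,|\mat v^T\bs\sigma(a)|\geq4\|a\|^2-4\|a\|\sqrt{\mat v^T\mat K\mat v}\geq-\mat v^T\mat K\mat v.
\]
In view of \eqref{eqn:moments}, the two choices of $\mat f$ give
\[
 \mat v^T\mat C_\pm^\star\mat v+2\mat v^T(\mat T^\star\mp\mat I)\mat v'+\mat v'^T\mat S^\star\mat v'\geq0
 \quad\text{and}\quad
 \mat v^T(\mat C_\pm^\star-\mat S^\star)\mat v\geq0.
\]
Thus $\mat C_\pm^\star$ is a $(\pm1,1)$-completion. By \eqref{eqn:legal} and $\tr(\mat N)=0$, its cost is
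\[
 \tr(\mat K)+\tr\Lambda_\pm\left((\mat I-x\mat N)^T\mat M^T\mat M(\mat I-x\mat N)\right)=2m+\tr\Lambda_\pm(\mat I)=2m.\qedhere
\]
\end{proof}

\subsection{The far tail}\label{apx:far}
\begin{proof}[Proof of Theorem \ref{thm:far}]
Put $\theta=\varepsilon/\ell+d$, $s=1-1/\theta$ and $\theta_0=50m$. Note that $s\geq\frac23$. Fix a strategy, and answer it with
\[
 \mat S=\mat S^0+\theta s\,\mat S^\star,\qquad\mat T=\mat T^0+\theta\,\mat T^\star.
\]
Here $(\mat S^0,\mat T^0)$ is produced from the player's moves by Lemma \ref{lemma:random} with parameter $\theta_0$, and $(\mat S^\star,\mat T^\star)$ comes from Lemma \ref{lemma:fourier} applied to $s\mat N$. These answers can be given round by round, and they satisfy \eqref{eqn:legal}.

The player's moves are functions of the earlier blocks of $(\mat S^0,\mat T^0)$, so the event of Lemma \ref{lemma:random} still has probability at least $\frac12$. We work on this event. In each round the deterministic part is a translation determined by the past. The density $\pi$ of the combined transcript is therefore the product of the random adversary's conditional densities, and
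\begin{equation}\label{eqn:pi}
 \pi\leq e^{O(m^2)}w(\mat S^0).
\end{equation}

Let $\mat C^0$ be the completion in Lemma \ref{lemma:random}(c) with $\vartheta=0$. Adding the defining inequalities shows that
\[
 \mat C_\pm=\mat C^0+\frac\theta s\,\mat C_\pm^\star
\]
is a $(\pm\theta,s)$-completion of $(\mat S,\mat T)$. Its cost is $O(m^2)+2m\theta/s=O(m^2)+2m\theta$.

We claim that $\mat C_\pm+m\mat I\preceq K_m\theta\,\mat S^0$, where $K_m$ depends only on $m$. Let $\mat R$ be the Cholesky factor of $\mat S^0$, and call a matrix {\em bounded} if its norm is at most a function of $m$ alone. By Lemma \ref{lemma:random}(b), the matrices $\mat R^{-1}$ and
\[
 \mat R^{-T}\mat T^0\mat R^{-1}-\mat R\mat N\mat R^{-1}
\]
are bounded. The first term in this difference is symmetric and the second is strictly upper triangular, so each of them is bounded separately. It follows that $\mat R^{-T}\mat C^0\mat R^{-1}$ is bounded, and so is $\mat N^k\mat R^{-1}=\mat R^{-1}(\mat R\mat N\mat R^{-1})^k$ for $0\leq k<m$.

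The matrix $\mat C_\pm^\star$ is the sum of $\mat K$, which has norm at most $2m$, and a linear combination of the matrices $(\mat N^k)^T\mat N^l$ for $0\leq k,l<m$. The coefficients are bounded in terms of $m$. So $\mat R^{-T}\mat C_\pm^\star\mat R^{-1}$ is bounded as well, which proves the claim.

Since $\mat S^\star\succeq\mat 0$, we also have $\det\mat S_j\geq\det\mat S_j^0$. Lemma \ref{lemma:density} and \eqref{eqn:pi} now give
\[
 \min\{p_\theta,p_{-\theta}\}\geq c_m'\,\theta^{-(m+1)(m+2)/2}\,e^{-m\theta}\,\theta^{-m(m+2)/2}\,\pi
\]
for some $c_m'>0$ depending only on $m$. The total power of $1/\theta$ is $(m+2)(2m+1)/2\leq5m^2$. Integrating over the event and applying Lemma \ref{lemma:reduction} proves \eqref{eqn:far}.

If $\rho\geq2m+1$, then $\ell=\lambda$, so \eqref{eqn:far} bounds the limit superior. The bound on the limit inferior follows from Theorem \ref{thm:cheb} as $L\to\infty$.
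\end{proof}

\subsection{Many samples}\label{apx:normal}
\begin{proof}[Proof of Theorem \ref{thm:normal}]
Fix $0<\phi'<\phi$ and $\varepsilon'>\varepsilon$. Let $\mat W$ be an $n\times n$ symmetric matrix with independent centered normal entries, of variance $2$ on the diagonal and $1$ above it. Put $\mat A=(\theta\mat I+\phi'\mat W)/n$, with $\theta$ uniform on $[-b,b]$. As $n\to\infty$, with probability tending to one, $\mat A\in\fam$ and $|\tr(\mat A)-\theta|<\varepsilon'-\varepsilon$.

Take the queries to be orthonormal. By rotation invariance, the compression of $\mat W$ to the complement of the previous queries has the same Gaussian law, independently of the past. So the response $n\mat A\mat x_j$ has three parts:
\begin{itemize}[noitemsep]
 \item components along earlier queries, which are already known by symmetry;
 \item a component along $\mat x_j$, which is a fresh $N(\theta,2\phi'^2)$ variable;
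 \item an independent Gaussian remainder, whose law does not involve $\theta$.
\end{itemize}
The algorithm is thus a randomized estimator of a normal mean from $m$ independent samples. As $b\to\infty$, the Bayes probability of missing $\theta$ by at least $\varepsilon'$ tends to that of the sample mean, which is $\prob(\phi'\sqrt{2/m}\,|g|\geq\varepsilon')$. Letting $n\to\infty$, then $b\to\infty$, and then $\phi'\to\phi$ and $\varepsilon'\to\varepsilon$ proves \eqref{eqn:normal}. This also bounds the limit from above.

For the reverse inequality we run Hutch++ \cite{hutchpp} with a small share of the queries spent on deflation. Fix $0<\eta<\frac14$ and let $k=\lfloor\eta m\rfloor$. Let $\mat P$ project onto the range of $\mat A\bs\Omega$, where $\bs\Omega$ is standard Gaussian with $2k$ columns. Theorem 10.8 of \cite{hmt}, with oversampling $k$ and $u=t\sqrt k$, implies that for $k\geq4$ and $t\geq1$,
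\[
 \|(\mat I-\mat P)\mat A\|_2=O(t^2\phi/\sqrt k)
\]
except with probability $O(t^{-k})$. (If $n<2k$, the left side is zero.)

Compute $\tr(\mat P\mat A)$ with at most $2k$ further queries. Spend the remaining $m-4k$ queries on the Gaussian estimator for $(\mat I-\mat P)\mat A(\mat I-\mat P)$, whose Frobenius norm is at most $\phi$. By Theorem \ref{thm:ck},
\[
 \delta_m(\varepsilon)\leq O(t^{-k})+2\exp\left(-\frac{(m-4k)\varepsilon^2}{4\phi^2+O(\varepsilon t^2\phi/\sqrt k)}\right).
\]
Choose a fixed $t$ with $\eta\log t>\varepsilon^2/(4\phi^2)$, let $m\to\infty$, and then let $\eta\to0$.
\end{proof}

\end{document}
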